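# A Direct Proof of the Stability Criterion for Locally Efficient Points

Claude

*Autonomous unpublished manuscript*

**Abstract** Sadeghi and Mirdehghan extended tilt stability to multiobjective optimization. They characterized their notion for $C^2$ problems in which at least one objective has a positive definite Hessian at the reference point, and every objective without this property is locally affine. In that setting, a point is stable if and only if it is locally efficient, and if and only if it is a strict local minimizer of a weighted sum of the objectives. We give a short, self-contained proof, which consists of two applications of the first-order condition for a minimum over a convex set. The proof does not pass through scalar tilt stability. On a fixed small ball, it also provides a Lipschitzian choice of strictly efficient solutions for linear perturbations of any size.

## 1 Introduction

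How far a solution moves when the objective changes slightly is a basic question in optimization. For one objective and linear perturbations, Lipschitzian dependence is expressed by the tilt stability of Poliquin and Rockafellar [1], which Drusvyatskiy and Lewis [2] related to uniform quadratic growth. For several convex objectives, Bianchi et al. [3] studied perturbations that add the same linear term to every objective. Hamada and Ichiki [4] described the efficient sets of strongly convex problems by weighted sums.

Sadeghi and Mirdehghan [5] allowed a different linear term in each objective and introduced stable locally efficient points. Their paper culminates in a necessary and sufficient condition for stability when some objectives have positive definite Hessians and the others are affine [5, Proposition 3.14], with two variants [5, Propositions 3.15 and 3.16]. We regard this characterization as their main theorem, and we know of no proof other than theirs.

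That proof quotes Motzkin's theorem of the alternative [6] to obtain weights, and the Hessian criterion of [1] to show that the weighted sum is tilt-stable. It then transfers stability to the vector problem by [5, Proposition 3.11], which relies on the reductions in [5, Propositions 3.2–3.4]. The last variant also quotes the scalarization theorem for convex problems.

We prove the three statements together, without quoting any of these results. The main saving comes from letting the perturbed minimizers lie on the boundary of the ball. Their existence then follows from compactness, and one inequality gives both uniqueness and Lipschitzian dependence. No gradient mapping has to be inverted, and the perturbation need not be small. The weights come from the same first-order condition, applied to a point of least norm.

The ingredients have precedents. Perturbing a fixed weighted sum is the idea of [5]. Adding two optimality inequalities is a standard device; see [2, Proposition 2.2] and [4, Lemma 12]. Choosing a nonnegative relation of largest support is the method by which von Stengel [7, Section 7] derives Tucker's theorem from Gordan's. The use of a least-norm combination of gradients as a common descent direction appears in [8, 9]. Our contribution is the direct proof assembled from them.

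*Organization of the article.* Section 2 fixes the notation and records two elementary facts. Section 3 recalls the definition of stability and treats three short criteria from [5]. It then proves the main result, Proposition 3.2, independently of those criteria, and gives an example. Section 4 contains concluding remarks.

## 2 Preliminaries

We use the Euclidean norm for vectors and the induced norm for matrices. Other norms change only the constants in the proofs. For vectors, $u\leqq v$ means that $u_i\le v_i$ for all $i$. We write
$$\mathbb R^p_{\ge}=\{\lambda\in\mathbb R^p:\ \lambda\geqq0,\ \lambda\ne0\},\qquad \overline{\mathbb R}=\mathbb R\cup\{+\infty\}.$$

### 2.1 Some Basics of Scalar Optimization

If $z$ minimizes a differentiable function $\varphi$ over a convex set $C$, then
$$\langle\nabla\varphi(z),\,y-z\rangle\ge0\qquad\text{for all }y\in C. \tag{1}$$
Indeed, the left side is the derivative at $0$ of $s\mapsto\varphi(z+s(y-z))$, and this function attains its minimum over $[0,1]$ at $0$.

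The next notion, from [1], is not used in the proof of the main result.

**Definition 2.1** Let $h:\mathbb R^n\to\overline{\mathbb R}$ be finite at $\bar x$. The point $\bar x$ is a *tilt-stable local minimizer* of $h$ if there is a closed ball centered at $\bar x$ on which, for all $v$ near $0$, the function $h-\langle v,\cdot\rangle$ has a unique minimizer $M(v)$, with $M$ Lipschitzian and $M(0)=\bar x$.

### 2.2 Some Basics of Efficiency and Weighted Sums

Let $F=(f_1,\dots,f_p):\mathbb R^n\to\overline{\mathbb R}^p$. Its feasible set $\operatorname{dom}F$ is the set where all $f_i$ are finite. Fix $\bar x\in\operatorname{dom}F$. For $\delta>0$ and $A\in\mathbb R^{p\times n}$, consider the problem
$$P_\delta(A):\qquad \min\ F(x)-Ax\quad\text{s.t.}\quad x\in X_\delta:=\{x\in\operatorname{dom}F:\ \|x-\bar x\|\le\delta\}.$$
This is Problem (6) of [5], with a constant vector dropped from the objective.

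**Definition 2.2** A point $x\in X_\delta$ is a *strictly efficient* solution of $P_\delta(A)$ if no $y\in X_\delta\setminus\{x\}$ satisfies
$$F(y)-Ay\leqq F(x)-Ax. \tag{2}$$
It is *efficient* if no $y\in X_\delta$ satisfies (2) with strict inequality in some component. It is *weakly efficient* if no $y\in X_\delta$ satisfies (2) with strict inequality in every component.

For $\lambda\geqq0$, the weighted sum $h_\lambda$ equals $\sum_i\lambda_if_i$ on $\operatorname{dom}F$ and $+\infty$ elsewhere. The corresponding scalarization of $P_\delta(A)$ is
$$\min\ h_\lambda(x)-\langle A^t\lambda,x\rangle\quad\text{s.t.}\quad x\in X_\delta. \tag{3}$$

*Remark 2.1* If $x$ is the unique solution of (3), then $x$ is strictly efficient for $P_\delta(A)$. Indeed, multiplying (2) by $\lambda^t$ shows that $y$ also solves (3), so $y=x$.

## 3 A Direct Approach to Stability in Multiobjective Optimization

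We first restate [5, Definition 3.1].

**Definition 3.1** The point $\bar x$ is a *stable locally efficient point* of $F$, or briefly *stable*, if there are $\delta,\epsilon>0$ and $\gamma,\kappa\ge0$ such that the following hold for all matrices $A,B$ of norm less than $\epsilon$.

a) The point $\bar x$ is strictly efficient for $P_\delta(0)$, and $P_\delta(A)$ has a strictly efficient solution $x$ with $\|x-\bar x\|\le\gamma\|A\|$.

b) There are strictly efficient solutions $x$ of $P_\delta(A)$ and $y$ of $P_\delta(B)$ with $\|x-y\|\le\gamma\|A-B\|$.

c) Every pair $x,y$ as in b) satisfies $\|F(x)-F(y)\|\le\kappa\|A-B\|$.

*Remark 3.1* If $F$ is Lipschitzian on $X_\delta$ with constant $L$, then c) holds with $\kappa=L\gamma$. To prove stability, it then suffices to choose a strictly efficient solution $x_A$ of $P_\delta(A)$ for each $A$ near $0$, so that $A\mapsto x_A$ is Lipschitzian and $x_0=\bar x$.

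For completeness, the next proposition collects Propositions 3.1, 3.11 and 3.10 of [5]. The first two parts are close to the definitions, and we only condense the original arguments. The proof of the third avoids the theory of robust efficiency [10] used in [5]. It relies instead on the familiar persistence of linear growth under small Lipschitzian perturbations (compare [11]).

**Proposition 3.1**

1. *For $p=1$, the point $\bar x$ is stable if and only if it is a tilt-stable local minimizer of $F$.*
2. *Let $F$ be Lipschitzian on some $X_r$, which is the standing assumption of* [5]. *If $\bar x$ is a tilt-stable local minimizer of $h_\lambda$ for some $\lambda\in\mathbb R^p_\ge$, then $\bar x$ is stable.*
3. *Let $F$ be affine near $\bar x$. Then $\bar x$ is stable if and only if it is strictly efficient for some $P_\delta(0)$.*

*Proof* 1. For $p=1$, a strictly efficient solution is a unique minimizer, so a) and b) restate Definition 2.1. For $x,y$ as in b), minimality gives
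$$B(x-y)\le F(x)-F(y)\le A(x-y).$$
Hence c) holds with $\kappa=\epsilon\gamma$.

2. Take $\delta\le r$ no larger than the radius in Definition 2.1. For $A$ near $0$, the point $x_A=M(A^t\lambda)$ lies in $X_\delta$, so it is the unique solution of (3). Remarks 2.1 and 3.1 apply.

3. Necessity is part of a). For sufficiency, shrink $\delta$ so that $F(x)=F(\bar x)+G(x-\bar x)$ whenever $\|x-\bar x\|\le\delta$. Strict efficiency gives $\max_i(Gd)_i>0$ for all $d\neq0$. By compactness of the unit sphere, $\max_i(Gd)_i\ge c\|d\|$ for some $c>0$. Thus $\max_i((G-A)d)_i>0$ whenever $\|A\|<c$ and $d\ne0$, and Remark 3.1 applies with $x_A=\bar x$. □

We now prove the main result. The equivalence (i)⇔(iii) below is Proposition 3.14 of [5], and (i)⇔(ii) is Proposition 3.15. The final assertion gives Proposition 3.16.

**Proposition 3.2** *Let $f_1,\dots,f_p$ be $C^2$-smooth near $\bar x$, and let $I\subseteq\{1,\dots,p\}$ be nonempty. Suppose that $\nabla^2f_i(\bar x)$ is positive definite for $i\in I$, and that $f_j$ is affine near $\bar x$ for $j\notin I$. Then the following are equivalent.*

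(i) *$\bar x$ is a stable locally efficient point of $F$.*

(ii) *$\bar x$ is an efficient solution of $P_\delta(0)$ for some $\delta>0$.*

(iii) *$\bar x$ is the unique minimizer of $h_\lambda$ over $X_\delta$ for some $\lambda\in\mathbb R^p_\ge$ and $\delta>0$.*

*If $I=\{1,\dots,p\}$, then "efficient" in* (ii) *may be replaced by "weakly efficient".*

*Proof* The hypotheses leave two possibilities for a vector $\lambda\geqq0$. If $\lambda_i>0$ for some $i\in I$, then $\nabla^2h_\lambda(\bar x)$ is positive definite. Otherwise, $h_\lambda$ is affine near $\bar x$.

(i)⇒(ii). By a), $\bar x$ is strictly efficient, and hence efficient and weakly efficient.

(ii)⇒(iii). Put $g_i=\nabla f_i(\bar x)$. Among all $\lambda\geqq0$ with $\sum_i\lambda_ig_i=0$, including $\lambda=0$, choose one whose support $S=\{i:\lambda_i>0\}$ is largest. If $S$ meets $I$, then $h_\lambda$ has zero gradient and positive definite Hessian at $\bar x$, and Taylor's formula gives (iii).

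Suppose that $S\cap I=\emptyset$, and let
$$C=\operatorname{conv}\{g_i:i\notin S\}+\operatorname{span}\{g_j:j\in S\}.$$
This set is closed and convex, being the sum of a nonempty polytope and a subspace. It does not contain $0$. Otherwise $\sum_i\alpha_ig_i=0$ for some $\alpha$ whose components outside $S$ are nonnegative with sum $1$. For large $s$, the vector $\alpha+s\lambda$ would then be a nonnegative relation with larger support.

Let $z\ne0$ be the point of least norm in $C$. Apply (1) to $\varphi=\frac12\|\cdot\|^2$, with $y=g_i$ and with $y=z\pm g_j$. This gives
$$\langle g_i,z\rangle\ge\|z\|^2>0\quad(i\notin S),\qquad \langle g_j,z\rangle=0\quad(j\in S).$$
A small step from $\bar x$ in the direction $-z$ therefore strictly decreases every $f_i$ with $i\notin S$. It leaves the $f_j$ with $j\in S$ unchanged, because they are affine. This contradicts (ii). If $I=\{1,\dots,p\}$, then $S=\emptyset$ and every objective decreases, which contradicts even weak efficiency.

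(iii)⇒(i). An affine function has no strict local minimizer, so $\nabla^2h_\lambda(\bar x)$ is positive definite. Shrink $\delta$ so that $X_\delta$ is a closed ball on which $F$ is $C^2$-smooth, hence Lipschitzian, and all eigenvalues of $\nabla^2h_\lambda$ are at least some $\mu>0$. By compactness, (3) has a solution for every matrix.

Let $x$ and $y$ be any solutions of (3) for the matrices $A$ and $B$, respectively. By (1),
$$\langle\nabla h_\lambda(x)-A^t\lambda,\,y-x\rangle\ge0,\qquad \langle\nabla h_\lambda(y)-B^t\lambda,\,x-y\rangle\ge0 .$$
Integrating the Hessian along $[y,x]$, and then adding these two inequalities, we obtain
$$\mu\|x-y\|^2\le\langle\nabla h_\lambda(x)-\nabla h_\lambda(y),\,x-y\rangle\le\lambda^t(A-B)(x-y).$$
Consequently,
$$\|x-y\|\le\frac{\|\lambda\|}{\mu}\,\|A-B\|. \tag{4}$$
For $A=B$, this says that (3) has exactly one solution $x_A$. For general $A,B$, it says that $A\mapsto x_A$ is Lipschitzian. Since $x_0=\bar x$, Remarks 2.1 and 3.1 give (i). □

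Note that (4) holds for all matrices $A$ and $B$. Thus, once $\delta$ is fixed as in the proof, every $\epsilon>0$ works in Definition 3.1, with $\gamma=\|\lambda\|/\mu$.

The assumption $I\ne\emptyset$ is also required in [5], as explained there after Proposition 3.14. For $F(x)=(x,-x)$, the origin is stable by Proposition 3.1, but (iii) fails. The next example shows why we choose weights of largest support.

*Example 3.1* Let $F(x)=(x,\,-x,\,(x-1)^2)$ on $\mathbb R$, with $\bar x=0$ and $I=\{3\}$. The weights $(1,1,0)$ satisfy $\sum_i\lambda_ig_i=0$, but their weighted sum vanishes identically. The weights $(3,1,1)$ satisfy the same equation, have full support, and give $h_\lambda(x)=x^2+1$. For $A=(a_1,a_2,a_3)^t$, the solution $x_A$ is the point of $[-\delta,\delta]$ nearest to $(3a_1+a_2+a_3)/2$.

*Remark 3.2* The two external results behind [5, Proposition 3.14], in the directions used there, are special cases of Proposition 3.2. The proof above therefore establishes them as well.

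For $p=1$, the proposition says that a critical point with positive definite Hessian is tilt-stable, which is the sufficiency part of [1, Proposition 1.2].

For Motzkin's theorem, let $I\neq\emptyset$ and suppose that no $d$ satisfies both $\langle g_i,d\rangle<0$ for all $i\in I$ and $\langle g_j,d\rangle\le0$ for all $j\notin I$. Then $0$ is efficient for the objectives
$$f_i(x)=\langle g_i,x\rangle+\|x\|^2\quad(i\in I),\qquad f_j(x)=\langle g_j,x\rangle\quad(j\notin I).$$
Hence (iii) yields $\lambda\geqq0$, not identically zero on $I$, with $\sum_i\lambda_ig_i=0$.

## 4 Conclusions

We considered $C^2$ objectives that are locally affine or have positive definite Hessians, with at least one of the latter kind. For such objectives, the characterization of stable locally efficient points in [5] follows from compactness and elementary calculus. One application of (1) produces the weights, and a second produces a Lipschitzian family of strictly efficient solutions with an explicit constant.

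The characterization fails if the affine objectives are replaced by arbitrary smooth convex ones [5, Example 3.4]. Finding an equally elementary criterion for that class is a natural topic for further work.
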